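\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Prop}[Theorem]{Proposition}
\newtheorem{Cor}[Theorem]{Corollary}
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem*{Hadamard}{Hadamard's Global Diffeomorphism Theorem}
\numberwithin{equation}{section}

\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\SLC}{\mathrm{SL}_2(\C)}
\newcommand{\SLR}{\mathrm{SL}_2(\R)}
\newcommand{\slc}{\mathfrak{sl}_2(\C)}
\newcommand{\SU}{\mathrm{SU}(2)}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\MD}{\mathcal{M}}
\newcommand{\ND}{\mathcal{N}}
\newcommand{\BB}{\mathcal{B}}
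\newcommand{\MAS}{\mathrm{MaxStr}}
\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\Tcut}{t_{\mathrm{cut}}}
\newcommand{\Tcon}{t_{\mathrm{con}}}

\title{Optimal Synthesis on the Complex Special Linear Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the cut time and the cut locus of every left-invariant Riemannian metric on $\SLC$ that is invariant under conjugation by $\SU$. A geodesic from the identity whose initial velocity is not a normal matrix minimizes exactly until it first reaches a normal matrix. The exponential map is a diffeomorphism from a domain given by two explicit inequalities onto the complement of an explicit set of normal matrices. The cut time always equals the first conjugate time, and two minimizers with the same endpoint differ by a conjugation. The known synthesis for the Frobenius metric on $\SLR$ follows by restriction. We then extend the synthesis to the Finsler metrics that are maxima of compact convex families of these Riemannian metrics. This class contains the Schatten $p$-norms with $1<p\le 2$.
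\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the exponential map of the six-dimensional group $\SLC$, endowed with a left-invariant metric for which conjugation by $\SU$ is an isometry. Our starting point is the theorem of Lau and Bravo-Doddoli \cite{LB} for the Frobenius metric on $\SLR$. It says that the exponential map is a diffeomorphism from the domain bounded by the first Maxwell time onto the complement of the symmetric negative-definite matrices. Podobryaev and Sachkov \cite{PS} had earlier found the cut loci of the $\mathrm{SO}(2)$-symmetric metrics on $\SLR$, and Boscain and Rossi \cite{BR} treated the sub-Riemannian case. We prove the corresponding theorem on $\SLC$ for all the metrics just described, and recover the real theorem from it.

On $\SLC$, the closest earlier work that we know is sub-Riemannian. Berestovskii and Zubareva \cite{BZ} studied the structure defined by the Hermitian matrices; they exhibited metric lines and bounded the cut time of certain geodesics from above. Hulett, Moas and Salvai \cite{HMS} found the geodesics of the structures defined by screw motions of constant pitch. These structures are the limits $c\to\infty$ of the metrics \eqref{eq:metric} below. A cut locus of codimension two produced by an $\SO$-symmetry also occurs in the nilpotent $(3,6)$ problem \cite{My,MM}. We are not aware of an earlier determination of the Riemannian or Finsler cut loci on $\SLC$.

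We now fix notation and state the results. Let $e_1,e_2,e_3$ be the Pauli matrices, with $e_3=\diag(1,-1)$, and use them to identify $\slc$ with $\C^3$. The vectors $\re\xi,\im\xi\in\R^3$ then represent the Hermitian and skew-Hermitian parts of $\xi$. The products $v\cdot w$ and $v\times w$ are extended complex bilinearly. Conjugation by $\SU$ acts on $\C^3$ through the standard action of $\SO$. Its orbits are the level sets of the $2\times2$ Gram matrix $\Gamma(\xi)$ of the pair $(\re\xi,\im\xi)$. By Schur's lemma, the invariant inner products on $\slc$ are given by
\[
\|\xi\|_B^2=\tr\big(B\,\Gamma(\xi)\big),\qquad B \text{ a real symmetric positive-definite } 2\times2 \text{ matrix}.
\]
Put $\tau=-B_{12}/B_{22}$ and $c=B_{22}^2/\det B$. Completing the square shows that, up to a constant factor, this metric is
\begin{equation}\label{eq:metric}
\|\xi\|^2=|s|^2+c|k|^2,\qquad \xi=\nu s+ik,\quad s,k\in\R^3,\quad \nu=1+i\tau .
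\end{equation}
\emph{Unless stated otherwise, $c>0$ and $\tau\in\R$ are arbitrary.} The Frobenius metric $\frac12\tr(\xi\xi^*)$ is the case $(c,\tau)=(1,0)$.

Let $\gamma_\xi(t)=\Exp(t\xi)$ be the geodesic from $\Id$ with initial velocity $\xi$. Its \textbf{cut time} $\Tcut(\xi)$ is the supremum of the $t$ for which $\gamma_\xi|_{[0,t]}$ is minimizing. The points $\gamma_\xi(\Tcut(\xi))$ with $\Tcut(\xi)<\infty$ form the \textbf{cut locus} $\Cut(\Id)$. The \textbf{first conjugate time} $\Tcon(\xi)$ is the least $t>0$ for which $d\Exp$ is singular at $t\xi$, or $\infty$ if there is none. A \textbf{Maxwell time} is a positive time at which $\gamma_\xi$ meets a different geodesic from $\Id$ of the same speed. A matrix is \textbf{normal} if it commutes with its adjoint. For $\xi\in\slc$ this means $s\times k=0$.

Set $m=1+\tau^2$ and $\mu=cm/(1+cm)\in(0,1)$. To $\xi=\nu s+ik$ we attach
\begin{gather*}
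Y=\nu s-icm\,k,\qquad Z=i(1+cm)k,\qquad z=(1+cm)|k|,\qquad b=\mu z,\\
\lambda^2=Y\cdot Y,\qquad C=\cosh\lambda,\qquad S=\frac{\sinh\lambda}{\lambda}.
\end{gather*}
The synthesis is governed by the real-analytic, conjugation-invariant function
\begin{equation}\label{eq:F}
F(\xi)=\re\big(\bar\nu\,C\bar S\big)\,\frac{\sin z}{z}-\mu|S|^2\cos z .
\end{equation}
Let $t_*(\xi)\in(0,\infty]$ be the first positive zero of $t\mapsto F(t\xi)$.

\begin{Theorem}\label{thm:max}
If $k=0$, then $t_*(\xi)=\infty$. Otherwise $\pi/z<t_*(\xi)\le 2\pi/z$. If $\xi$ is not normal, then $t_*(\xi)$ is the first positive time at which $\gamma_\xi$ is a normal matrix, and it is a Maxwell time.
\end{Theorem}

For $r\in\R$, let $\Theta(r)$ be the least $\psi>0$ with $F((\nu r+i\psi)e_3)=0$. As we check in Section \ref{sec:glo}, it is the least positive root of
\begin{equation}\label{eq:Theta}
(mr-\tau b)\sinh 2r\,\sin z=b\big(\cosh 2r\,\cos z-\cos(z-2b+2\tau r)\big),
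\end{equation}
where $b=cm\psi$ and $z=b+\psi$. For the Frobenius metric this reads
\begin{equation}\label{eq:ThetaF}
r\sinh 2r\,\sin2\psi=\psi\,(\cosh 2r\,\cos 2\psi-1).
\end{equation}
We define the \textbf{Maxwell stratum} and two domains by
\begin{align*}
\MAS&=\big\{U\exp((\nu r+i\psi)e_3)U^*:\ U\in\SU,\ r\in\R,\\
&\hspace{4.6cm}\Theta(r)\le\psi\le 2\pi-\Theta(-r)\big\},\\
\MD&=\{\xi\in\slc:\ z<2\pi,\ F(\xi)>0\},\\
\ND&=\SLC\setminus\MAS .
\end{align*}
Our main result is the following.

\begin{Theorem}\label{thm:main}
For every $c>0$ and $\tau\in\R$, the restriction $\Exp:\MD\to\ND$ is a diffeomorphism, and $\MD=\{\xi:\Tcut(\xi)>1\}$.
\end{Theorem}

\begin{Cor}\label{cor:cut}
For every $\xi\ne0$,
\[
\Tcut(\xi)=\Tcon(\xi)=t_*(\xi),\qquad\text{and}\qquad \Cut(\Id)=\MAS .
\]
The geodesic $\gamma_\xi$ is globally minimizing if and only if $k=0$. Every geodesic is equi-optimal, that is, its cut time does not depend on the starting point chosen on it.
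\end{Cor}

At the cut points, conjugation is the only source of non-uniqueness.

\begin{Theorem}\label{thm:unique}
Any two minimizing geodesics $[0,1]\to\SLC$ from $\Id$ to the same point differ by conjugation by an element of $\SU$.
\end{Theorem}

The metrics with $\tau=0$ restrict to the family on $\SLR$ studied in \cite{PS}.

\begin{Cor}\label{cor:real}
Let $\tau=0$. The inclusion $\SLR\subset\SLC$ preserves distances, and $\Exp$ maps $\MD\cap\mathfrak{sl}_2(\R)$ diffeomorphically onto $\ND\cap\SLR$. The cut locus of $\SLR$ consists of the symmetric negative-definite matrices and the rotations through angles $\psi$ with $\pi\min(1,1/c)\le|\psi|\le\pi$.
\end{Cor}

The case $c=1$ is the main theorem of \cite{LB}, where the injectivity radius of $\SLR$ is also shown to be $\pi\sqrt{14}/4$. That of $\SLC$ is smaller.

\begin{Cor}\label{cor:inj}
For $\tau=0$, the injectivity radius of $\SLC$ is $\inf_{r}\sqrt{r^2+c\,\Theta(r)^2}$. For the Frobenius metric it is less than $\sqrt{1+9\pi^2/16}<\pi\sqrt{14}/4$.
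\end{Cor}

Since Theorem \ref{thm:unique} holds for every $B$, we can vary $B$ and reach Finsler metrics. Let $d_B(g)$ be the distance from $\Id$ to $g$ for $\|\cdot\|_B$. Let $\xi_B(g)$ be the initial velocity of a minimizing geodesic $[0,1]\to\SLC$ from $\Id$ to $g$ for this metric; it is unique up to conjugation.

\begin{Theorem}\label{thm:finsler}
Let $\|\cdot\|_\bullet$ be a norm on the real vector space $\slc$ that is invariant under conjugation by $\SU$. Let $d_\bullet(g)$ be the distance from $\Id$ to $g$ in the associated left-invariant Finsler metric.
\begin{enumerate}
\item[(a)] We have $d_\bullet(g)=\inf_B\|\xi_B(g)\|_\bullet$, where $B$ ranges over all positive-definite matrices.
\item[(b)] Suppose that $\|\cdot\|_\bullet=\max_{B\in\BB}\|\cdot\|_B$ for a compact convex set $\BB$ of positive-definite matrices. Then $d_\bullet=\max_{B\in\BB}d_B$. The constant-speed minimizers from $\Id$ are exactly the minimizing geodesics of the metrics $B\in\BB$ whose initial velocity satisfies $\|\xi\|_B=\|\xi\|_\bullet$. Two minimizers on $[0,1]$ with the same endpoint differ by a conjugation, and they coincide if that endpoint is not normal.
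\end{enumerate}
\end{Theorem}

Write $\|\xi\|_p=(\frac12(\sigma_1^p+\sigma_2^p))^{1/p}$ for the normalized Schatten norm, where $\sigma_1,\sigma_2$ are the singular values of $\xi$.

\begin{Cor}\label{cor:schatten}
Let $1<p\le2$, and let $B_\xi$ be the matrix defined in \eqref{eq:Bxi}. For $\|\cdot\|_p$ on $\SLC$, the constant-speed minimizers from $\Id$ with initial velocity $\xi\neq0$ are the arcs $\gamma_\xi|_{[0,t]}$ with $t\le t_*(\xi)$, where $\gamma_\xi$ and $t_*$ are computed for the metric $B_\xi$. For $\|\cdot\|_p$ on $\SLR$, the cut locus consists of the symmetric negative-definite matrices and the rotations through angles $\psi$ with $(p-1)\pi\le|\psi|\le\pi$.
\end{Cor}

For $p=1$ and $p>2$ we obtain only the distance formula of Theorem \ref{thm:finsler}(a).

We follow Sachkov's scheme for optimal synthesis, as used in \cite{PS,LB}, and apply it to the space of conjugation orbits:
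\begin{enumerate}
\item Solve the Euler--Poincar\'e equation.
\item Reduce the search for conjugate points to a symmetric $3\times3$ matrix.
\item Find the times at which a geodesic is a normal matrix.
\item Apply Hadamard's theorem on the orbit space of the non-normal matrices.
\end{enumerate}
The main difficulty is in step (2). The orbit space is three-dimensional, and the Jacobian involves hyperbolic functions of the complex variable $\lambda$. We expand it in partial fractions and show that the determinant of each term has a known sign (Lemma \ref{lem:terms}).

Section \ref{sec:loc} contains steps (1) and (2), and Section \ref{sec:glo} contains step (3). In Section \ref{sec:top} we prove Theorems \ref{thm:main} and \ref{thm:unique} and the Riemannian corollaries. Section \ref{sec:fin} treats Finsler metrics.

\section{Local Study}\label{sec:loc}

In this section we integrate the geodesic equation and show that $d\Exp$ is invertible at the non-normal points of $\MD$.

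\subsection{The Euler--Poincar\'e Equation}
The matrix product of $v,w\in\C^3$ is
\begin{equation}\label{eq:pauli}
vw=(v\cdot w)\Id+i\,v\times w .
\end{equation}
Hence $[v,w]=2i\,v\times w$ and $\exp Y=C\Id+SY$. Let $\Lambda(x)=\re(\bar\nu x)$ for $x\in\C$. We apply this real-linear map entrywise to vectors in $\C^3$ and to $3\times 3$ matrices. It satisfies
\begin{equation}\label{eq:Lambda}
\Lambda(1)=1,\qquad \Lambda(i\nu)=0,\qquad \Lambda(\nu^2)=m .
\end{equation}

Formulas of the following type are well known; see \cite{Br,MN,HMS}.

\begin{lemma}\label{lem:geo}
We have $\gamma_\xi(t)=\exp(tY)\exp(tZ)$. The left-trivialized velocity is $u(t)=\Ad_{\exp(-tZ)}\xi$. In particular, $\Gamma(u(t))$ is constant.
\end{lemma}

\begin{proof}
Write $Y=Y_\xi$. By \eqref{eq:Lambda}, $\langle\xi,\eta\rangle=m^{-1}\Lambda(Y_\xi\cdot\eta)$. The form $\Lambda(v\cdot w)$ is nondegenerate and $\Ad$-invariant. Thus the Euler--Poincar\'e equation $\frac{d}{dt}\langle u,\eta\rangle=\langle u,[u,\eta]\rangle$ becomes $\dot Y_u=[Y_u,u]$. Since $Y+Z=\xi$, the stated curve has velocity $u=\Ad_{\exp(-tZ)}\xi$. As $\exp(tZ)\in\SU$, we get $Y_u=\Ad_{\exp(-tZ)}Y$ and $u=Y_u+Z$. Therefore $\dot Y_u=[Y_u,Z]=[Y_u,u]$.
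\end{proof}

The map $\Exp$ commutes with conjugation by $\SU$. In all computations we may therefore assume that
\begin{equation}\label{eq:frame}
s=(s_1,0,s_3),\qquad k=|k|e_3,\qquad Y=(\nu s_1,\,0,\,\nu s_3-ib),\qquad Z=ize_3 .
\end{equation}
Then $\xi$ is non-normal exactly when $s_1b\ne0$.

\subsection{Conjugate Points}
For integers $l\ge1$ set
\[
x_l=\lambda^2+\pi^2l^2,\qquad \omega_l=\pi^2l^2-b^2,\qquad a_l=m|s|^2+\omega_l,\qquad h=bs_3-\tau|s|^2 .
\]
From $\lambda^2=\nu^2|s|^2-2i\nu bs_3-b^2$ and $\nu^2=m+2i\tau\nu$ we get $x_l=a_l-2i\nu h$. Consequently,
\begin{equation}\label{eq:xl}
\begin{gathered}
|x_l|^2=a_l^2+4\tau a_lh+4mh^2,\\
\Lambda(\bar x_l)=a_l+4\tau h,\qquad \Lambda(\nu^2\bar x_l)=ma_l,\qquad \Lambda(i\nu\bar x_l)=-2mh .
\end{gathered}
\end{equation}
We have $S=0$ if and only if some $x_l$ vanishes, that is, $h=a_l=0$ for some $l$. In particular $S\ne0$ when $b<\pi$.

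Suppose that $S\ne0$, and let $f(x)=x\coth x=1+\sum_{l\ge1}2x^2/(x^2+\pi^2l^2)$. The operator $T=(\frac12\ad_Y)^2$ is given by $Tw=\lambda^2w-(Y\cdot w)Y$, so $T^2=\lambda^2T$. Hence
\[
P:=\Lambda\big(f(\tfrac12\ad_Y)\big)=I+2\sum_{l\ge1}\Lambda(T/x_l).
\]
This is a real symmetric $3\times3$ matrix. The entries of $T$ are
\[
T_{12}=T_{23}=0,\quad T_{22}=\lambda^2=T_{11}+T_{33},\quad T_{33}=\nu^2s_1^2,\quad T_{13}=-s_1(\nu^2s_3-i\nu b).
\]
By \eqref{eq:xl},
\begin{equation}\label{eq:P}
P_{22}=\Lambda(C/S),\qquad P_{11}=P_{22}-s_1^2\vartheta,\qquad P_{33}=1+s_1^2\vartheta,\qquad \vartheta:=\sum_{l\ge1}\frac{2ma_l}{|x_l|^2}.
\end{equation}
If also $\sin z\ne0$, we define
\[
Q=P-\diag(b\cot z,\ b\cot z,\ \mu).
\]
This matrix splits into the entry $Q_{22}$ and a $2\times2$ block $Q'$ on the span of $e_1,e_3$. Comparing with \eqref{eq:F} gives
\begin{equation}\label{eq:FQ}
zF=|S|^2\,Q_{22}\,\sin z .
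\end{equation}

\begin{lemma}\label{lem:kernel}
If $S\ne0$ and $\sin z\ne0$, then $\ker d\Exp|_\xi\cong\ker Q$. If $z=\pi$, then $d\Exp|_\xi$ is invertible.
\end{lemma}

\begin{proof}
In both cases $S\neq0$, because $z=\pi$ implies $b<\pi$. Let $D_X=(1-e^{-\ad_X})/\ad_X$. A variation $(\delta s,\delta k)$ of $\xi$ gives $\delta Z=iv$ and $\delta Y=\nu\,\delta s-i\mu v$, where $v=(1+cm)\delta k$. The variation of $g=e^Ye^Z$ satisfies
\[
e^{-Y}\,\delta g\,e^{-Z}=D_Y\,\delta Y+iw,\qquad w:=D_{-Z}\,v\in\R^3 .
\]
The eigenvalues of $\ad_Y$ are $0$ and $\pm2\lambda$. Thus $D_Y$ is invertible, with inverse $\frac12\ad_Y+f(\frac12\ad_Y)$, and $\delta g=0$ if and only if $i\,\delta Y=D_Y^{-1}w$.

Now $i\,\delta Y=i\nu\,\delta s+\mu v$, and the kernel of $\Lambda$ on $\C^3$ is $i\nu\R^3$. So, for a given $v$, there is at most one solution $\delta s$, and there is one exactly when
\begin{equation}\label{eq:ker}
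\mu v=\Lambda(D_Y^{-1}w)=b\,e_3\times w+Pw .
\end{equation}
If $\sin z\ne0$, then $D_{-Z}$ is invertible and
\[
v=z\,e_3\times w+\diag(z\cot z,\ z\cot z,\ 1)\,w .
\]
Since $\mu z=b$, equation \eqref{eq:ker} becomes $Qw=0$.

If $z=\pi$, then $w=v_3e_3$. The third component of \eqref{eq:ker} is $\mu v_3=P_{33}v_3$. All $a_l$ are positive, so $P_{33}\ge1>\mu$. Hence $w=0$, and \eqref{eq:ker} gives $v=0$.
\end{proof}

When $S\ne0$ and no $\omega_l$ vanishes, we put
\[
R_l=2\Lambda(T/x_l)+\frac{2b^2}{\omega_l}\diag(1,1,0).
\]
Since $b\cot b=1-\sum_l2b^2/\omega_l$, we have
\begin{equation}\label{eq:sum}
P=\diag(b\cot b,\ b\cot b,\ 1)+\sum_{l\ge1}R_l .
\end{equation}
Let $\rho_l=(R_l)_{22}$, and let $R_l'$ be the block of $R_l$ on the span of $e_1,e_3$.

\begin{lemma}\label{lem:terms}
We have
\[
\tr R_l'=\rho_l,\qquad \det R_l'=\frac{4m^2s_1^2b^2|s|^2}{\omega_l\,|x_l|^2}.
\]
If $\omega_l>0$, then $\rho_l\ge0$. For non-normal $\xi$, the block $R_l'$ is positive definite if $\omega_l>0$ and indefinite if $\omega_l<0$.
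\end{lemma}

\begin{proof}
We drop the index $l$ from $a,\omega,x,\rho,R'$. Using $bs_3=h+\tau|s|^2$, put
\[
E:=|s|^2a+4hbs_3=|s|^2(a+4\tau h)+4h^2=|s|^2\omega+|s|^4+(\tau|s|^2+2h)^2 .
\]
By \eqref{eq:xl} and $a-\omega=m|s|^2$,
\begin{equation}\label{eq:rho}
\rho=2\pi^2l^2\Big(\frac1\omega-\frac{a+4\tau h}{|x|^2}\Big)=\frac{2m}{|x|^2}\Big(1+\frac{b^2}{\omega}\Big)E .
\end{equation}
This is nonnegative if $\omega>0$. The relation $T_{11}+T_{33}=T_{22}$ gives $\tr R'=\rho$. Together with \eqref{eq:xl}, it yields
\[
R'=\frac{2m}{|x|^2}\begin{pmatrix}(1+b^2/\omega)E-s_1^2a&-s_1(s_3a+2bh)\\[1mm]-s_1(s_3a+2bh)&s_1^2a\end{pmatrix}.
\]
The determinant of the matrix in parentheses is $s_1^2$ times
\[
\Big(1+\frac{b^2}{\omega}\Big)aE-\big(|s|^2a^2+4hbs_3a\big)-4b^2h^2=\frac{b^2}{\omega}\big(aE-4h^2\omega\big).
\]
Finally, $aE-4h^2\omega=|s|^2(a^2+4\tau ah+4mh^2)=|s|^2|x|^2$. This proves the determinant formula. The last assertion follows because $a>0$ when $\omega>0$.
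\end{proof}

\begin{lemma}\label{lem:F}
We have $F>0$ for $z\le\pi$, and $F\le0$ for $z=2\pi$. If $F(\xi)=0$, then $d\Exp|_\xi$ is singular.
\end{lemma}

\begin{proof}
Let $z\le\pi$. Then $b<\pi$, so $S\ne0$, and $\Lambda(C/S)=P_{22}\ge b\cot b$ by \eqref{eq:sum} and Lemma \ref{lem:terms}. Therefore
\[
F\ge|S|^2\,\frac{b}{\sin b}\,\frac{\sin(z-b)}{z}>0,
\]
where the middle expression means $|S|^2(1-\mu)$ if $z=0$. For $z=2\pi$ we have $F=-\mu|S|^2$.

Suppose that $F(\xi)=0$. If $S=0$, the variation $\delta s=e_2$, $\delta k=0$ has $\delta(\lambda^2)=0$. Hence $\delta(e^Y)=S\,\delta Y=0$ and $\delta g=0$. If $S\ne0$, then $\sin z\ne0$ by \eqref{eq:F}, as $z>\pi$. Thus $Qe_2=0$ by \eqref{eq:FQ}, and Lemma \ref{lem:kernel} applies.
\end{proof}

\begin{Prop}\label{prp:rank}
Let $\xi$ be non-normal with $z<2\pi$. If $F(\xi)>0$, then $d\Exp|_\xi$ is invertible. If $F(\xi)=0$ and $S\ne0$, then $d\Exp|_\xi$ has rank five.
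\end{Prop}

\begin{proof}
Note that $F>0$ implies $S\ne0$. The case $z=\pi$ is contained in Lemma \ref{lem:kernel}. If $z\neq\pi$ and $b\ne\pi$, then \eqref{eq:sum} gives
\[
Q=\diag(\alpha,\ \alpha,\ 1-\mu)+\sum_{l\ge1}R_l,\qquad \alpha:=b(\cot b-\cot z).
\]
If $z<\pi$, then $\alpha>0$ and all $\omega_l$ are positive. By Lemma \ref{lem:terms}, $Q$ is positive definite.

Now let $\pi<z<2\pi$. By \eqref{eq:FQ}, $Q_{22}\le0$, with equality exactly when $F=0$. By Lemma \ref{lem:kernel}, it suffices to show that $Q'$ has one negative and one positive eigenvalue.

\textbf{Case 1: $b\le\pi$.} Since $s\neq0$, all $a_l$ are positive, so $\vartheta>0$. By \eqref{eq:P},
\[
Q_{11}=Q_{22}-s_1^2\vartheta<0<1-\mu+s_1^2\vartheta=Q_{33}.
\]

\textbf{Case 2: $\pi<b<z<2\pi$.} Here $R_1'$ is indefinite, while $R_l'$ is positive definite for $l\ge2$. Hence $R'=\sum_lR_l'$ has a positive eigenvalue. Its trace is $\sum_l\rho_l=Q_{22}-\alpha\le-\alpha$, so its other eigenvalue is less than $-\alpha$. Since $(\cot)'\le-1$ and $bz>1$, we have
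\[
\alpha\ge b(z-b)>\frac{z-b}{z}=1-\mu>0 .
\]
Thus $R'\le Q'\le R'+\alpha I$, and $Q'$ has eigenvalues of both signs.
\end{proof}

\section{Global Study}\label{sec:glo}

In this section we describe the conjugation orbits in $\SLC$ and prove Theorem \ref{thm:max}. We then examine the geodesics with large $|s|$.

\subsection{Maxwell Times}
Write $g\in\SLC$ as $g=q_0\Id+q$, where $q_0\in\C$, $q\in\C^3$ and $q_0^2-q\cdot q=1$. Define
\[
\Delta(g)=|\re q\times\im q|,\qquad \Pi(g)=(q_0,\Delta(g))\in\C\times[0,\infty).
\]
By \eqref{eq:pauli}, $g$ is normal if and only if $\Delta(g)=0$. The stabilizer in $\SO$ of a non-normal element of $\SLC$ or $\slc$ is trivial, because it fixes two independent vectors. The stabilizer of a normal element contains a circle.

\begin{lemma}\label{lem:orbit}
The map $\Pi$ is proper and induces a homeomorphism from the orbit space $\SLC/\SO$ of the conjugation action onto $\C\times[0,\infty)$. Moreover,
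\begin{equation}\label{eq:Delta}
\Delta(\Exp\xi)=(1+cm)\,|s\times k|\,|F(\xi)| .
\end{equation}
\end{lemma}

\begin{proof}
The number $q\cdot q=q_0^2-1$ encodes the traceless part of $\Gamma(q)$, and $\det\Gamma(q)=\Delta^2$. Hence $(\tr\Gamma(q))^2=|q_0^2-1|^2+4\Delta^2$. So each pair $(q_0,\Delta)$ corresponds to exactly one positive-semidefinite matrix $\Gamma(q)$, and thus to exactly one orbit. The same identity shows that $\Pi$ is proper. This proves the first assertion.

For $g=\Exp\xi=(C\Id+SY)(\cos z\,\Id+i\sin z\,e_3)$, equations \eqref{eq:pauli} and \eqref{eq:frame} give
\[
q=q'\,(\cos z\,e_1+\sin z\,e_2)+q''e_3,
\]
where $q'=S\nu s_1$ and $q''=S(\nu s_3-ib)\cos z+iC\sin z$. Therefore $\Delta=|\im(\overline{q'}q'')|$, and
\[
\im(\overline{q'}q'')=s_1\big(\re(\bar\nu C\bar S)\sin z-b|S|^2\cos z\big)=s_1zF .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:max}]
The bounds on $t_*$ follow from Lemma \ref{lem:F}. If $\xi$ is not normal and $t>0$, then \eqref{eq:Delta} shows that $\gamma_\xi(t)$ is normal exactly when $F(t\xi)=0$. At such a time, a circle in $\SO$ fixes $\gamma_\xi(t)$ and moves $\xi$. Hence a circle of distinct geodesics of equal speed meet at that point.
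\end{proof}

Lemma \ref{lem:F} also shows that $\Theta(r)$ exists and that $(1+cm)\Theta(r)\le2\pi$. To obtain \eqref{eq:Theta}, take $\xi=(\nu r+i\psi)e_3$ with $\psi>0$. Then $\lambda=r+i\beta\neq0$, where $\beta=\tau r-b$, and
\begin{gather*}
\bar\nu\lambda=mr-\tau b-ib,\qquad 2|\sinh\lambda|^2=\cosh2r-\cos2\beta,\\
2\cosh\lambda\,\overline{\sinh\lambda}=\sinh 2r-i\sin2\beta .
\end{gather*}
Substituting in \eqref{eq:F} shows that $2z|\lambda|^2F$ is the difference of the two sides of \eqref{eq:Theta}. For $r=0$ the equation reduces to $\sin b\,\sin\psi=0$, so
\begin{equation}\label{eq:Theta0}
\Theta(0)=\pi\min\big(1,\ 1/(cm)\big).
\end{equation}

\subsection{Behavior at Infinity}

\begin{lemma}\label{lem:infty}
On the set $\{z\le2\pi\}$, the operator norm of $\Exp\xi$ tends to infinity uniformly as $|s|\to\infty$. Moreover, there is $L$ such that, if $\nu s+ik\in\MD$ and $|s|\ge L$, then $\nu s+i\theta k\in\MD$ for all $\theta\in[0,1]$.
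\end{lemma}

\begin{proof}
All estimates are uniform in $z\le2\pi$ and in the directions of $s$ and $k$. From $\lambda^2=\nu^2|s|^2-2i\nu bs_3-b^2$ we obtain a root with
\[
\lambda=\nu|s|+O(1),\qquad \partial\lambda/\partial b=O(1).
\]
Thus $\re\lambda\to\infty$. Since $e^Y$ has the eigenvalue $e^\lambda$ and $e^Z$ is unitary, the first assertion follows.

For large $|s|$ we also have $S\ne0$, and $P_{22}=\Lambda(\lambda\coth\lambda)$ satisfies
\[
P_{22}=m|s|+O(1),\qquad \partial P_{22}/\partial z=O(1).
\]
The points with $z\le\pi$ lie in $\MD$. For $\pi<z<2\pi$, membership in $\MD$ means that $Q_{22}=P_{22}-\mu z\cot z<0$. This inequality forces $z-\pi=O(1/|s|)$. In that range, for large $|s|$,
\[
\frac{\partial Q_{22}}{\partial z}=O(1)+\mu\,\frac{z-\sin z\cos z}{\sin^2z}>0 .
\]
Hence $Q_{22}$ stays negative as $z$ decreases to $\pi$.
\end{proof}

\section{Topological Study}\label{sec:top}

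In this section we first prove that $\Exp$ is a diffeomorphism between the non-normal parts of $\MD$ and $\SLC$. We then deduce the Riemannian results of the introduction.

\subsection{Hadamard's Global Diffeomorphism Theorem}
We use the following form of the theorem; see \cite{KP}.

\begin{Hadamard}
A proper local diffeomorphism from a connected manifold to a connected, simply connected manifold is a diffeomorphism.
\end{Hadamard}

Let $\MD^\circ\subset\MD$ and $G^\circ\subset\SLC$ be the open dense subsets of non-normal matrices. If $\xi\in\overline{\MD}$, then $z\le2\pi$ and $F(\xi)\ge0$. Hence \eqref{eq:Delta} and Lemma \ref{lem:F} give
\begin{equation}\label{eq:pre}
\MD^\circ=\overline{\MD}\cap\Exp^{-1}(G^\circ).
\end{equation}

\begin{Prop}\label{prp:generic}
The map $\Exp:\MD^\circ\to G^\circ$ is a diffeomorphism.
\end{Prop}

\begin{proof}
It is a local diffeomorphism by Proposition \ref{prp:rank}. By Lemma \ref{lem:infty}, $\Exp$ is proper on $\overline\MD$, so by \eqref{eq:pre} the restriction is proper as well. The compact group $\SO$ acts freely on both sides, and the map is equivariant. It therefore induces a proper local diffeomorphism
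\[
\MD^\circ/\SO\longrightarrow G^\circ/\SO .
\]
The target is homeomorphic to $\C\times(0,\infty)$ by Lemma \ref{lem:orbit}. By Hadamard's theorem, each connected component of the source is mapped diffeomorphically onto the target.

In particular, $|s|$ is unbounded on each component. By Lemma \ref{lem:infty}, each component then meets the image of $\{s\times k\ne0,\ z\le\pi\}$, which is a connected subset of $\MD^\circ$. So there is only one component, and the induced map is bijective. Since the actions are free, $\Exp:\MD^\circ\to G^\circ$ is bijective too.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Its Consequences}
Let $\mathcal U=\{\xi:\Tcut(\xi)>1\}$. We recall the following facts, valid on any complete connected Riemannian manifold \cite[Chapter 10]{Lee}. The set $\mathcal U$ is open and star-shaped, and $\Exp$ maps it diffeomorphically onto the complement of the cut locus. Its closure is the set of $\xi$ for which $\gamma_\xi|_{[0,1]}$ is minimizing, and $\Exp(\overline{\mathcal U})$ is the whole manifold.

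\begin{lemma}\label{lem:MU}
We have $\MD=\mathcal U$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:F}, $F$ has no zero on the connected set $\mathcal U$, which contains $0$. Hence $F>0$ on $\mathcal U$. The same lemma shows that $z\ne2\pi$ there, so $z<2\pi$. Thus $\mathcal U\subset\MD$.

Let $\xi\in\MD^\circ$, and choose $\eta\in\overline{\mathcal U}\subset\overline\MD$ with $\Exp\eta=\Exp\xi$. By \eqref{eq:pre} and Proposition \ref{prp:generic}, $\eta=\xi$. So $\MD^\circ\subset\overline{\mathcal U}$, and by density $\MD\subset\overline{\mathcal U}$. If $\xi\in\MD$, then $(1+\varepsilon)\xi\in\MD\subset\overline{\mathcal U}$ for small $\varepsilon>0$. This means that $\xi\in\mathcal U$.
\end{proof}

It remains to decide which normal matrices are cut points. Write $\zeta(r,\psi)=(\nu r+i\psi)e_3$. For these vectors $Y$ and $Z$ commute, so $\Exp\zeta=\exp\zeta$.

\begin{lemma}\label{lem:diag}
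We have $\zeta(r,\psi)\in\MD$ if and only if $-\Theta(-r)<\psi<\Theta(r)$.
\end{lemma}

\begin{proof}
Since $\zeta(r,-\psi)$ is conjugate to $\zeta(-r,\psi)$, we may assume $\psi\ge0$. If $\psi<\Theta(r)$, then $F>0$ and $z<2\pi$, so $\zeta(r,\psi)\in\MD$.

For the converse, we claim that if $\zeta(r,\psi)\in\overline\MD$ and $0\le\psi'\le\psi$, then $\zeta(r,\psi')\in\overline\MD$. Choose $\eta=\nu s'+ik'\in\overline\MD$ with $\Exp\eta=\exp\zeta(r,\psi')$. The Hermitian part of the left-trivialized velocity of $\gamma_\eta$ has operator norm $|s'|$. Hence $\gamma_\eta(1)$ has operator norm at most $e^{|s'|}$, which gives $|s'|\ge|r|$. Since $\|\eta\|^2\le r^2+c\psi'^2$, it follows that $|k'|\le\psi'$.

The curve $\gamma_\eta(t)\exp(it(\psi-\psi')e_3)$, $t\in[0,1]$, ends at $\exp\zeta(r,\psi)$. Its squared speed is at most
\[
|s'|^2+c(|k'|+\psi-\psi')^2\le\|\eta\|^2+c(\psi^2-\psi'^2).
\]
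As $\zeta(r,\psi)$ is minimizing, the right side is at least $r^2+c\psi^2$. Thus $\|\eta\|^2\ge r^2+c\psi'^2$, which proves the claim.

Now suppose that $\zeta(r,\psi)\in\MD$ with $\psi\ge\Theta(r)$. Applying the claim to $(1+\varepsilon)\zeta(r,\psi)$ gives $(1+\varepsilon)\zeta(r,\Theta(r))\in\overline\MD$ for small $\varepsilon>0$. By Lemma \ref{lem:MU}, $\zeta(r,\Theta(r))\in\MD$. This is impossible, because $F$ vanishes there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:MU}, we only have to show that $\Cut(\Id)=\MAS$. By Proposition \ref{prp:generic}, every cut point is normal. Every normal matrix in $\SLC$ is conjugate under $\SU$ to some $g=\exp\zeta(r,\psi)$.

Suppose that $g=\Exp\xi$ with $\xi\in\MD$. Since $\Exp$ is injective on $\MD$, the vector $\xi$ is fixed by the diagonal subgroup of $\SU$. Hence $\xi=\zeta(r,\psi+2\pi j)$ for some integer $j$. By Lemma \ref{lem:diag},
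\[
g\notin\Cut(\Id)\iff\psi\in\big(-\Theta(-r),\Theta(r)\big)+2\pi\mathbb Z .
\]
Injectivity also gives $\Theta(r)+\Theta(-r)\le2\pi$. The complementary set of angles is therefore $[\Theta(r),2\pi-\Theta(-r)]+2\pi\mathbb Z$, as required.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cut}]
The cut locus was just determined. The ray $t\xi$ first leaves $\MD$ at $t=t_*(\xi)$, so $\Tcut=t_*$. We have $\Tcut\le\Tcon$ in general, and $\Tcon\le t_*$ by Lemma \ref{lem:F}. By Lemma \ref{lem:geo}, the left-trivialized velocities along a geodesic are all conjugate, which gives equi-optimality. Finally, $t_*=\infty$ exactly when $k=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:real}]
For $\tau=0$, complex conjugation of matrix entries is an isometry with fixed set $\SLR$. A real non-normal matrix is reached by a unique minimizer, which must therefore be real. Such matrices are dense in $\SLR$, so the two distance functions agree. Hence a real geodesic has the same cut time in both groups. The cut locus of $\SLR$ is thus $\MAS\cap\SLR$, and the statement about $\Exp$ follows.

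A normal matrix in $\SLR$ is symmetric or a rotation. The positive-definite ones have $\psi=0$ and are not in $\MAS$. The negative-definite ones have $\psi=\pi$. They lie in $\MAS$, because $\Theta$ is even by \eqref{eq:Theta} and hence $\Theta\le\pi$. The rotations have $r=0$, and \eqref{eq:Theta0} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:inj}]
Let $\varrho$ be the infimum in the statement. The injectivity radius is at most $\varrho$, since $\zeta(r,\Theta(r))\notin\MD$.

Conversely, let $\|\xi\|<\varrho$. By \eqref{eq:Theta0}, $\varrho\le\pi/\sqrt c$, so $b<\pi$ and all $a_l$ are positive. The vector $\xi_0=\zeta(|s|,|k|)$ has the same norm as $\xi$. Hence $|k|<\Theta(|s|)$, so $\xi_0\in\MD$ and $z<2\pi$. If $z\le\pi$, then $\xi\in\MD$. Otherwise, the first formula in \eqref{eq:rho} with $\tau=0$ shows that, for fixed $|s|$ and $|k|$, the entry $Q_{22}$ is nondecreasing in $h^2=b^2s_3^2$. Thus $Q_{22}(\xi)\le Q_{22}(\xi_0)<0$, and again $\xi\in\MD$.

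For $c=1$ and $\psi=3\pi/4$, equation \eqref{eq:ThetaF} becomes $r\sinh2r=3\pi/4$. This has a root $r\in(0,1)$, so $\varrho^2<1+9\pi^2/16<7\pi^2/8$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:unique}}
Fix $g\in\SLC$ and let $X=\overline\MD\cap\Exp^{-1}(g)$. We must show that $\Gamma(X)$ is a single point. By \eqref{eq:pre} and Proposition \ref{prp:generic}, we may assume that $g$ is normal. We show that $\Gamma(X)$ is connected and countable.

\textbf{Connectedness.} For $\varepsilon>0$, let $K_\varepsilon$ be the closure of
\[
\{\Gamma(\xi):\ \xi\in\MD^\circ,\ |\Pi(\Exp\xi)-\Pi(g)|<\varepsilon\}.
\]
By Lemma \ref{lem:orbit} and Proposition \ref{prp:generic}, the displayed set is a continuous image of an open half-ball in $\C\times(0,\infty)$. It is bounded by Lemma \ref{lem:infty}. So the $K_\varepsilon$ are nested compact connected sets, and their intersection is connected.

This intersection contains $\Gamma(X)$, because $\MD^\circ$ is dense in $\overline\MD$. Conversely, by compactness, each of its points has the form $\Gamma(\xi)$ with $\xi\in\overline\MD$ and $\Pi(\Exp\xi)=\Pi(g)$. A conjugate of $\xi$ then lies in $X$. Thus the intersection equals $\Gamma(X)$.

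\textbf{Countability.} We divide the vectors $\xi\in X$ into three classes.

\emph{Normal $\xi$.} Such a vector is conjugate to a diagonal logarithm of a diagonal matrix with the same eigenvalues as $g$. There are countably many of these.

\emph{Non-normal $\xi$ with $S=0$.} Here $g=\pm e^Z$, which leaves finitely many values of $z\le2\pi$. Also $h=a_l=0$ for some $l$. For given $z$ and $l$, these equations determine $|s|^2$ and $s\cdot k$, and hence $\Gamma(\xi)$.

\emph{Non-normal $\xi$ with $S\ne0$.} By \eqref{eq:Delta}, $F(\xi)=0$, so $z\ne2\pi$. By Proposition \ref{prp:rank}, $d\Exp|_\xi$ has rank five. Near $\xi$, the fibre $\Exp^{-1}(g)$ is therefore contained in a smooth curve. The fibre also contains the orbit of $\xi$ under a circle that fixes $g$, so it coincides with this orbit near $\xi$. Thus $\Gamma$ is locally constant on this class and takes countably many values on it.

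A nonempty countable connected subset of a Euclidean space is a point. \qed

\section{Finsler Study}\label{sec:fin}

In this section we let $B$ vary, and prove Theorem \ref{thm:finsler} and Corollary \ref{cor:schatten}.

\subsection{Variation of the Metric}
Fix $g$. By Theorem \ref{thm:unique}, the matrix $\Gamma_B=\Gamma(\xi_B(g))$ is well defined, and $d_B(g)^2=\tr(B\Gamma_B)$. The next lemma is an instance of the envelope argument of Danskin \cite{Da}.

\begin{lemma}\label{lem:grad}
The function $B\mapsto d_B(g)^2$ is differentiable on the positive-definite cone, with gradient $\Gamma_B$.
\end{lemma}

\begin{proof}
If $B_n\to B$, the vectors $\xi_{B_n}(g)$ are bounded. Both $\Exp$ and $d_B(g)$ depend continuously on $B$, so every limit of these vectors is the initial velocity of a $B$-minimizer to $g$. Hence $\Gamma_B$ is continuous in $B$.

By Lemma \ref{lem:geo}, a $B$-minimizer has constant squared speed $\tr(B'\Gamma_B)$ in any other metric $B'$. Thus $d_{B'}(g)^2\le\tr(B'\Gamma_B)$. Using this also with $B$ and $B'$ exchanged, we get
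\[
\tr\big((B'-B)\Gamma_{B'}\big)\le d_{B'}(g)^2-d_B(g)^2\le\tr\big((B'-B)\Gamma_B\big).
\]
The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finsler}]
(a) A $B$-minimizer has constant Finsler speed $\|\xi_B(g)\|_\bullet$, so $d_\bullet(g)$ is at most the infimum.

For the reverse inequality, we may assume that $\ell=\frac12\|\cdot\|_\bullet^2$ is smooth with positive-definite Hessian away from $0$. Indeed, every norm is approximated by such norms within any factor $1+\varepsilon$, and averaging their squares over $\SU$ makes them invariant.

Let $u(t)$, $t\in[0,1]$, be the left-trivialized velocity of a minimizing Finsler geodesic to $g\neq\Id$. Define $J(t)\in\C^3$ by $d\ell_u(\eta)=\re(J\cdot\eta)$. The Euler--Poincar\'e equation is $\dot J=[J,u]$, so $J\cdot J$ is constant. For $w\in\R^3$, invariance of $\ell$ gives $\re(\dot J\cdot iw)=d\ell_u([u,iw])=0$, so $\im J$ is constant. Hence $\Gamma(J)$ is constant. The map $u\mapsto J$ is an equivariant bijection, so $\Gamma(u)$ is also a constant matrix, say $\Gamma_0$. In particular $d_B(g)^2\le\tr(B\Gamma_0)$ for all $B$.

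For $\varepsilon>0$, the function $d_B(g)^2-\tr(B\Gamma_0)+\varepsilon\log\det B$ therefore attains a maximum on $\{B>0:\tr B=1\}$. By Lemma \ref{lem:grad}, at the maximum we have
\[
\Gamma_B-\Gamma_0+\varepsilon B^{-1}=\kappa I
\]
for some $\kappa\in\R$. Multiplying by $B$ and taking traces gives $\kappa\le2\varepsilon$. Thus $\Gamma_B\le\Gamma_0+2\varepsilon I$.

Finally, $\|\xi\|_\bullet$ is a continuous monotone function of $\Gamma(\xi)$. To see the monotonicity, let $\Gamma(\eta)\le\Gamma(\xi)$. Then $\eta=A\xi$ for a real $3\times3$ contraction $A$. Such an $A$ is a convex combination of orthogonal matrices, which preserve $\Gamma$, so $\|\eta\|_\bullet\le\|\xi\|_\bullet$. Letting $\varepsilon\to0$ now gives $\inf_B\|\xi_B(g)\|_\bullet\le\|u\|_\bullet=d_\bullet(g)$.

(b) Clearly $d_\bullet\ge d_B$ for all $B\in\BB$. Hence a $B$-minimizer with $B\in\BB$ and $\|\xi\|_B=\|\xi\|_\bullet$ is a Finsler minimizer.

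Conversely, choose $B\in\BB$ that maximizes $d_B(g)$. By Lemma \ref{lem:grad} and the convexity of $\BB$, we have $\tr((B'-B)\Gamma_B)\le0$ for all $B'\in\BB$. This says that $\|\xi_B(g)\|_\bullet=\|\xi_B(g)\|_B$, so $d_\bullet(g)=d_B(g)$. A constant-speed Finsler minimizer on $[0,1]$ to $g$ has $B$-speed at most $d_B(g)$ almost everywhere, and $B$-length at least $d_B(g)$. It is therefore a minimizing geodesic of $B$ on which the two norms agree. The uniqueness statements follow from Theorems \ref{thm:main} and \ref{thm:unique} for this $B$.
\end{proof}

\subsection{Schatten Norms}
Let $\xi\neq0$, and let $\gamma_1\ge\gamma_2\ge0$ be the eigenvalues of $\Gamma(\xi)$. By \eqref{eq:pauli}, the eigenvalues of $\xi^*\xi$ are $\tr\Gamma(\xi)\pm2\sqrt{\det\Gamma(\xi)}$. The singular values of $\xi$ are thus $\sqrt{\gamma_1}\pm\sqrt{\gamma_2}$. With $y=\gamma_2/\gamma_1\in[0,1]$, we obtain $\|\xi\|_p^2=\gamma_1\chi(y)$, where
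\[
\chi(y)=\Big(\frac{(1+\sqrt y)^p+(1-\sqrt y)^p}{2}\Big)^{2/p}=\Big(\sum_{j\ge0}\binom{p}{2j}y^j\Big)^{2/p}.
\]
Write $\Gamma(\xi)=O\diag(\gamma_1,\gamma_2)O^{\mathrm T}$ with $O$ orthogonal, and set
\begin{equation}\label{eq:Bxi}
B_\xi=O\diag\big(\chi(y)-y\chi'(y),\ \chi'(y)\big)O^{\mathrm T}.
\end{equation}
For $p>1$, the function $\chi$ is $C^1$ on $[0,1]$, with $\chi'(0)=p-1$ and $\chi'(1)=\chi(1)/2$. In particular $B_\xi$ is scalar when $y=1$, so it does not depend on the choice of $O$.

\begin{proof}[Proof of Corollary \ref{cor:schatten}]
For $p=2$ we have $B_\xi=I$, and the statement has been proved. Let $1<p<2$. The coefficients $\binom p{2j}$ are positive and $2/p>1$, so $\chi$ is strictly convex. Hence the two diagonal entries in \eqref{eq:Bxi} satisfy
\[
\chi(y)-y\chi'(y)\ge\chi(1)/2\ge\chi'(y)\ge p-1>0,
\]
and they are equal only for $y=1$.

Let $\eta\ne0$, let $\Gamma(\eta)$ have eigenvalues $\tilde\gamma_1\ge\tilde\gamma_2$, and put $\tilde y=\tilde\gamma_2/\tilde\gamma_1$. Then
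\[
\tr\big(B_\xi\Gamma(\eta)\big)\le\tilde\gamma_1\big(\chi(y)+\chi'(y)(\tilde y-y)\big)\le\tilde\gamma_1\chi(\tilde y)=\|\eta\|_p^2 .
\]
Equality holds throughout exactly when $\tilde y=y$ and, if $y<1$, the leading eigenspaces agree. This is the case exactly when $B_\xi=B_\eta$. The matrices $B_\xi$ form a compact set; let $\BB$ be its convex hull. Then $\|\cdot\|_p=\max_{B\in\BB}\|\cdot\|_B$, and at $\xi$ the maximum is attained only at $B_\xi$. The statement for $\SLC$ now follows from Theorem \ref{thm:finsler}(b) and Corollary \ref{cor:cut}.

Complex conjugation of entries preserves $\|\cdot\|_p$. As in the proof of Corollary \ref{cor:real}, uniqueness at non-normal endpoints shows that the inclusion of $\SLR$ preserves distances. If $\xi$ is a real matrix, then $\Gamma(\xi)$ and $B_\xi$ are diagonal, so $\tau=0$. By Corollary \ref{cor:real}, every real cut point is negative definite or a rotation, and every negative-definite matrix in $\SLR$ is a cut point.

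For a real skew-symmetric $\xi$ we have $B_\xi=\diag(p-1,1)$, so $c=1/(p-1)$. By \eqref{eq:Theta0}, the corresponding path of rotations minimizes exactly up to the angle $(p-1)\pi$. Before that angle it is the only minimizer, since it is fixed by the stabilizer of its endpoint. A rotation with $(p-1)\pi<|\psi|\le\pi$ is reached by a real minimizer whose initial velocity is neither skew-symmetric nor symmetric, and hence is not normal. By Theorem \ref{thm:max}, that rotation is the cut point of this minimizer.
\end{proof}

\end{document}
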